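# The Exact Cost of Announcing Shared Prices in Advance in Online Matching with Reusable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Matching with Controllable Rewards and Arrival probabilities (OM-CRA), a platform announces all prices at the start and then matches reusable resources to participants online. Hikima, Akagi, Marumo and Kim gave a 1/2-approximation for this problem. A guarantee of 1/2 also holds against a platform that prices dynamically. We show that this guarantee cannot be improved when different participant types must share a price. Our example has time-independent data, fixed durations and logistic demand, and the bound holds for all announced prices and all matching strategies. If each price class is adjacent to at most one resource that can be busy, the exact ratio is 3/4. For pools of $b$ identical resources, with random durations and vanishing arrival probabilities per step, it is the Erlang constant $\Pr[Q<b\mid Q\le b]$, where $Q$ is Poisson with mean $b$. With random durations, the same constants limit every algorithm that routes participants in advance, as that of Hikima et al. does, even against the OM-CRA optimum with a single participant type.

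## 1 Introduction

Ride-sharing and crowdsourcing platforms decide both what to charge and whom to match. [Hikima *et al.*, 2022] combined these decisions in OM-CRA, where prices are set before the first arrival and matches are made online. Their 1/2-approximation solves a fluid relaxation and uses the solution to route each participant to a random resource.

Known examples show that no online policy can beat half of such a relaxation. These examples do not tell us whether anything is lost by deciding early, because a fully dynamic platform does equally badly on them. The loss from deciding early could be much smaller. For one pool of resources with stationary regular demand, a constant price earns 15/19 of the dynamic optimum [Besbes *et al.*, 2022]. A price calendar can also do things that a constant price cannot, such as concentrating demand at the times when resources are due back.

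In this paper, we determine the loss in three settings. We allow several participant types to share a price, as when a fare cannot depend on every attribute that matters for dispatch. Let OPT be the best expected reward with announced prices, and DYN the best with dynamic prices.

| Instances, with shared prices allowed | $\inf \mathrm{OPT}/\mathrm{DYN}$ | Tight example |
|---|---|---|
| All | $1/2$ | Fixed durations |
| Each price class is adjacent to at most one scarce resource | $3/4$ | Fixed durations |
| Pools of size $b$, arrival probability per step tending to $0$ | $\alpha_b$ | Geometric durations |

All three examples have time-independent data and satisfy the demand assumption of [Hikima *et al.*, 2022]. The guarantees $1/2$ and $\alpha_b$ follow from known ideas. Our contributions are the three matching examples and the guarantee $3/4$. The main tool is a family of fixed durations, spread evenly over many scales, against which no timing of demand helps.

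We also prove three results in which every type has its own price.

- With geometric durations, no solution that routes in advance can guarantee more than $1/2$ of OPT itself, or $\alpha_b$ when routing to pools. In that model, better prices, stronger relaxations and correlated routing cannot improve the ratio of Hikima et al.'s method.
- The ratio $3/4$ remains tight if we allow random durations and demand with a concave revenue curve.
- In OM-CRA with no modification, $\mathrm{OPT}/\mathrm{DYN}$ can be at most $8/9+\varepsilon$. We do not determine the exact ratio in this case.

**Notation.** We write $y^+:=\max\{y,0\}$. For an integer $b\ge1$ and a Poisson variable $Q$ with mean $b$, let $\alpha_b:=\Pr[Q<b\mid Q\le b]$. Thus $\alpha_1=1/2$, $\alpha_2=3/5$, and $\mathbb E[Q\mid Q\le b]=b\alpha_b$.

## 2 Related Works

### 2.1 Online Matching with Reusable Resources

Building on [Alaei *et al.*, 2012], [Dickerson *et al.*, 2018] obtained the ratio $1/2$ for reusable resources with random durations. They also proved a bound of $1/2+o(1)$ for non-adaptive algorithms whose routing probabilities do not depend on time. Their instance has $K$ resources, duration $K$ and one arrival per step, so routing step $t$ to resource $t \bmod K$ serves everyone. Our routing bound, which uses random durations, covers time-dependent and correlated routes.

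For non-reusable tasks with budget $k$, [Hikima *et al.*, 2023] obtained the ratio $1-1/\sqrt{k+3}$. [Aminian *et al.*, 2026] obtained $\alpha_b$ for reusable resources under Poisson arrivals, and they report an extension to time-varying rates in a companion paper. Our guarantee for pools is a discrete-time version of their simulate-then-replace method. All these guarantees are measured against fluid or offline benchmarks. We measure against the best online policy, as in [Papadimitriou *et al.*, 2021], which makes an impossibility result stronger.

### 2.2 Static and Dynamic Pricing

[Rusmevichientong *et al.*, 2020] showed that a static policy earns half of the dynamic optimum for reusable products. [Ma *et al.*, 2021] proved guarantees for price calendars that are tight relative to a linear program. For stationary demand and a single pool, larger guarantees hold [Besbes *et al.*, 2022; Elmachtoub and Shi, 2023]. We know of no earlier example with independent arrivals in which every calendar loses a factor approaching two against dynamic pricing.

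**Loss Systems.** [Ross, 1978] conjectured that fluctuating arrival rates make queues perform worse. For loss systems this is false in general [Heyman, 1982], which is why our durations must be chosen with care. Lemma 7 is in the spirit of the single-server convexity result of [Svoronos and Green, 1988] and the stationary concavity result of [Harel, 1990]. We prove the form that we need.

## 3 Problem Formulation

### 3.1 Matching Procedure

We are given a bipartite graph $(U,V;E)$ of resources and participant types, and steps $t=1,\dots,n$. Independently at each step, at most one participant appears, and the participant has type $v$ with probability $r_{vt}$. The participant accepts a price $x$ with probability $s_{vt}(x)$, where $s_{vt}$ is non-increasing and $\sup_{x>0}x\,s_{vt}(x)<\infty$. Let $p_{vt}:=r_{vt}s_{vt}$.

After an acceptance, the platform sees $v$ and may match it to a free neighbor $u$. For $e=(u,v)$, it then earns $w_{et}+x$, and $u$ is free again at step $t+c_{et}$. All resources are initially free. The duration $c_{et}\ge1$ is either *fixed*, as in OM-CRA, or *random*, as in [Dickerson *et al.*, 2018]. A random duration is drawn independently from a known law and is learned when the resource returns.

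The types are partitioned into *price classes*. At each step, all types in a class face the same price. OM-CRA has singleton classes and fixed durations. It also requires $r_{vt}>0$ and $\sum_v r_{vt}=1$. We can meet this convention by filling unused probability with participants whose weights tend to $-\infty$, which changes all values arbitrarily little.

### 3.2 Optimization Problems

OPT is the supremum of the expected total reward when all prices are chosen before step 1 and the matching strategy is an arbitrary online strategy. DYN is the supremum when the prices at step $t$ may also depend on the history before $t$. Both respect the price classes.

We use the following terms.

- A resource is *ample* if all its durations equal 1, so that it is always free. Otherwise it is *scarce*.
- An instance has *pools of size $b$* if $U$ is partitioned into sets of $b$ resources with identical edges, weights and duration laws.
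- An instance is *$\delta$-fine* if $\sum_v r_{vt}\le\delta$ for all $t$.
- A solution with announced prices is *pre-routed* if, before step 1, it assigns each pair $(v,t)$ at most one pool, and never matches that pair elsewhere. Unless stated otherwise, $b=1$.

The prices and routes of a pre-routed solution may have any joint distribution, and its rejections may be adaptive. The solution of [Hikima *et al.*, 2022] is pre-routed. It can be implemented by drawing the route $e$ with probability $z^*_{et}/p_{vt}(x_{vt})$ and later tossing an admission coin.

### 3.3 Assumption on $p_{vt}$

[Hikima *et al.*, 2022] impose the following condition.

**Assumption 1.** *Each $p_{vt}$ is a decreasing differentiable bijection from $\mathbb R$ onto $(0,r_{vt})$ with non-decreasing hazard rate $-p'_{vt}/p_{vt}$.*

Our guarantees do not need it. Except for Theorem 6(b), our examples use *logistic demand* $s(x)=1/(1+e^{\beta(x-X)})$ with $\beta>0$, which satisfies it.

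## 4 Main Results

### 4.1 Guarantees for Announced Prices

**Theorem 1.** *The following hold for any price classes and for fixed or random durations.*

*(a) $\mathrm{OPT}\ge\frac12\mathrm{DYN}$.*

*(b) If each price class is adjacent to at most one scarce resource, then $\mathrm{OPT}\ge\frac34\mathrm{DYN}$.*

*(c) If the instance is $\delta$-fine and has pools of size $b$, then $\mathrm{OPT}\ge(1-\delta/2)\,\alpha_b\,\mathrm{DYN}$.*

*Pre-routed solutions suffice for these guarantees.*

The rest of this section shows that none of the three constants can be raised.

### 4.2 Reduce Pricing to Menu Selection

A *selection instance* has no prices. Its types are partitioned into *menus*, and matching type $v$ pays a constant $R_v>0$. At each step the platform opens one menu. A participant from the open menu is called a *request* and may be matched. Other participants are not seen. Let $\mathrm{OPT}^\circ$ and $\mathrm{DYN}^\circ$ be the optimal values when the open menus are chosen in advance and adaptively, respectively.

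**Lemma 2.** *For every selection instance and $\eta>0$, there is an instance with one price class and time-independent weights and logistic demands such that*
$$\mathrm{OPT}\le\mathrm{OPT}^\circ+\eta,\qquad \mathrm{DYN}\ge\mathrm{DYN}^\circ-\eta .$$
*It has the same graph, durations and probabilities $r_{vt}$.*

A dynamic platform can open the menu of a free resource. The following standard estimate shows that such a resource usually exists.

**Lemma 3.** *Suppose that $M$ resources serve requests that are i.i.d. across steps, with at most one per step, and that*
$$\sum_{j\ge1}\Pr[\text{a given step has a request of duration}>j]\le M-M^{2/3}.$$
*Then, at the start of any step, all resources are busy with probability at most $M^{-1/3}$.*

### 4.3 Tightness of 1/2 and 3/4

A single fixed duration would not give the ratio $1/2$. The platform could open each menu in short bursts, one duration apart, and serve about $1-1/e$ of the demand. We therefore spread the load evenly over all scales of duration.

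For integers $1\le A\le B$, let $H:=\sum_{c=A}^B1/c$. The *harmonic menu* with load $L$ has one type for each $c\in\{A,\dots,B\}$. Type $c$ appears with probability $L/(Hc^2)$, pays $c$, and has duration $c+1$. Since $\sum_{c\ge A}c^{-2}\le2/A$, the total probability of the menu is at most $2L/(HA)$.

**Lemma 4.** *Let $L\le A$, $H>1$ and $n\ge B$. Fix $\theta_1,\dots,\theta_n\in[0,1]$ with sum $\Theta$. Suppose that, independently at each step $t$, one resource receives a request of type $c$ with probability $\theta_tL/(Hc^2)$. Then every admission strategy earns at most*
$$\frac\kappa2\sqrt{Ln\Theta},\qquad\text{where }\kappa:=\sqrt{\frac{H+4}{H-1}} .$$

The bound depends only on how often the menu is open, and not on when it is open. It gives both of the following theorems.

**Theorem 5.** *For every large $m$, there is an instance with $m$ resources, $m^3+1$ steps, one price class, time-independent data, fixed durations and logistic demand such that*
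$$\mathrm{OPT}\le\Big(\frac12+O\Big(\frac1{\log m}\Big)\Big)\mathrm{DYN}.$$

**Theorem 6.** *For every $\varepsilon>0$, there are instances with one scarce resource, one ample resource and time-independent data such that $\mathrm{OPT}\le(\frac34+\varepsilon)\mathrm{DYN}$. They can be chosen to have either*

*(a) one price class, fixed durations and logistic demand; or*

*(b) a single type, random durations and demand $s(x)=1/\max\{1,x\}$.*

The demand in (b) violates Assumption 1. However, its revenue is constant, and hence concave, as a function of the acceptance probability. This concavity is the property that makes the relaxation of [Hikima *et al.*, 2022] convex.

### 4.4 Tightness for Pools and for Routing in Advance

For a non-negative step function $\lambda$, let $N^\lambda$ be the continuous-time chain on $\{0,\dots,b\}$ that starts at $0$, moves up at rate $\lambda(s)$ when below $b$, and moves down at rate $k$ in state $k$.

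**Lemma 7.** *For every $t$, the map $\lambda\mapsto\mathbb E N^\lambda(t)$ is concave.*

**Lemma 8.** *Fix positive integers $m,b,\tau$. Consider $m$ pools of size $b$, $n=\tau/h$ steps, and random durations with $\Pr[c>j]=(1-h)^j$. Suppose that pool $i$ receives a request at step $t$ with probability $h\lambda_{it}$, independently across steps, where the constants $\lambda_{it}$ satisfy $\sum_i\lambda_{it}\le mb$. Then every admission strategy makes at most $mb(\tau\alpha_b+1)+O(h)$ matches in expectation. The implied constant depends only on $m,b,\tau$.*

**Theorem 9.** *For every $b\ge1$ and $\varepsilon,\delta>0$, there are two $\delta$-fine instances with pools of size $b$, time-independent data, geometric durations and logistic demand that have the following properties.*

*(a) The first has one price class, and $\mathrm{OPT}\le(\alpha_b+\varepsilon)\mathrm{DYN}$.*

*(b) The second has a single type, and every pre-routed solution earns at most $(\alpha_b+\varepsilon)\mathrm{OPT}$.*

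Part (b) uses the benchmark of [Hikima *et al.*, 2022]. Together with Theorem 1(a), its case $b=1$ shows that the best approximation ratio of pre-routed solutions for OM-CRA with random durations is exactly $1/2$, regardless of running time.

### 4.5 The Unmodified Model

Each example above uses shared prices or random durations. A constant loss remains when neither is allowed.

**Proposition 10.** *For every $\varepsilon>0$, some OM-CRA instance with singleton price classes, two non-reusable resources and logistic demand has $\mathrm{OPT}\le(\frac89+\varepsilon)\mathrm{DYN}$.*

## 5 Conclusion

With shared prices, announcing prices in advance preserves exactly half of the dynamic optimum in the worst case. The ratio becomes $3/4$ with one scarce resource per class, and $\alpha_b$ for pools with random durations and vanishing arrival probabilities. With random durations, beating the ratio $1/2$ for OM-CRA requires choosing the resource adaptively. For the unmodified model, our results place the worst value of $\mathrm{OPT}/\mathrm{DYN}$ in $[1/2,8/9]$. They do not rule out a better approximation of OPT in that model.

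## 6 Proof

A strategy can *pretend* to make a match by leaving the resource unused for a simulated duration. We use this several times.

### 6.1 Proof of Theorem 1

A *plan* consists of one price per class and a partial map from types to adjacent resources. A dynamic policy can be viewed as choosing, before step $t$, a random plan $P_t$ that uses only free resources. We may assume that all its matches have non-negative reward, since it can pretend to make the others.

Fix such a policy. Let $z_{et}$ be the probability that it matches $e$ at step $t$, and let $a_{ut}$ be the probability that $u$ is free at the start of step $t$. Then
$$\sum_{s<t}\sum_{e\ni u}z_{es}\Pr[c_{es}>t-s]=1-a_{ut},\qquad \sum_{e\ni u}z_{et}\le a_{ut}.\tag{1}$$

In each part below, we draw plans $\tilde P_1,\dots,\tilde P_n$ independently before step 1 and announce their prices. Our strategies ignore future plans, so the state at the start of step $t$ is independent of $\tilde P_t$ and of the participant at step $t$. Probabilities include the draw of the plans. Some realization of the plans earns at least the average, and it defines a pre-routed solution.

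**(a)** We use the attenuation of [Dickerson *et al.*, 2018]. Draw $\tilde P_t$ from the law of $P_t$. When an accepting participant is mapped to a free resource $u$, match with probability $1/(1+a_{ut})$.

Suppose that each edge $e$ was matched at each step $s<t$ with probability $z_{es}/2$. By (1), $u$ is free at step $t$ with probability $(1+a_{ut})/2$. Hence, given the plan and the participant, the proposed match is made with probability exactly $1/2$. This completes the induction and yields half of the policy's reward.

**(b)** Draw the plan separately for each class. For a class with no scarce neighbor, use the law of $P_t$ restricted to that class.

Otherwise, let $u$ be the scarce neighbor and put $a:=a_{ut}$. Let $D^1$ and $D^0$ be the laws of the restricted plan given that $u$ is free and busy, respectively. If the conditioning event has probability zero, use a plan with an empty map. Draw from $D^1$ with probability $3a/(1+3a)$, and from $D^0$ otherwise. Make every proposed match whose resource is free.

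Suppose that each edge $e$ at $u$ was matched at each step $s<t$ with probability $\frac34z_{es}$. By (1), $u$ is free at step $t$ with probability $(1+3a)/4$. Thus the probability that we draw from $D^1$ and find $u$ free is $\frac34a$. Plans from $D^0$ never use $u$, so the induction continues.

The policy uses $D^1$ with probability $a$, so we collect at least $3/4$ of its reward from $D^1$. Plans from $D^0$ use only ample resources, and we draw them with probability
$$\frac1{1+3a}\ge\frac34(1-a).$$
This inequality is equivalent to $(1-3a)^2\ge0$. Hence we also collect at least $3/4$ of the reward from $D^0$.

**(c)** Draw the plans as in (a), and fix a pool. At step $t$, an accepting participant is mapped to this pool with some probability $z_t\le\delta$. We call this a request. Let $F_t$ be the law of its duration, averaged over the plan and the type. By (1),
$$\mu_t:=b-\sum_{s<t}z_s\Pr_{c\sim F_s}[c>t-s]\ \ge\ z_t .$$

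Following [Aminian *et al.*, 2026], we keep a simulated state, which consists of at most $b$ tokens. At the start of step $t$, a token is either *idle* or has a birth step $s<t$ and a lifetime $c>t-s$. Our invariant is that the numbers of tokens of these kinds are independent Poisson variables, with means $\mu_t$ and $z_sF_s(c)$ respectively, conditioned on their sum being at most $b$. We sample the initial idle tokens accordingly. If $z_t>0$, step $t$ proceeds as follows.

1. Remove each idle token independently with probability $z_t/\mu_t$. Let $k$ tokens remain in total.
2. Draw $J$ from the Poisson law with mean $z_t$, conditioned on $J\le b-k$. We have $\Pr[J\ge1\mid k]\le1-e^{-z_t}\le z_t$. We can therefore draw $J$, using only $k$, fresh coins and the indicator of a request, so that $J\ge1$ only when there is a request.
3. If $J\ge1$, match the request and create $J$ tokens born at $t$. One has the duration of this match as its lifetime. The others have independent lifetimes drawn from $F_t$.

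Tokens become idle when their lifetimes end. The strategy only needs to know which tokens are idle, so it needs no advance knowledge of durations. Each busy resource has its own non-idle token, so a free resource exists whenever $J\ge1$.

Given the remaining tokens, $J$ has the same law as the number of removed tokens. The new lifetimes are independent with law $F_t$. Splitting and merging Poisson counts commutes with conditioning on their total, so the invariant is preserved. In particular,
$$\mathbb EJ=z_t\alpha_b,\qquad \mathbb E[J(J-1)]=z_t^2\,\frac{\Pr[Q\le b-2]}{\Pr[Q\le b]}\le z_t^2\alpha_b .$$
Hence $\Pr[J\ge1]\ge\mathbb EJ-\frac12\mathbb E[J(J-1)]\ge z_t\alpha_b(1-\delta/2)$. Given that there is a request, its admission is independent of its plan and type. The claim follows. □

### 6.2 Proof of Lemma 2

Let $R:=\max_vR_v$ and $X_i:=3iR$. Give each type $v$ of menu $i$ the demand $1/(1+e^{\beta(x-X_i)})$ and the edge weights $R_v-X_i$.

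To imitate opening menu $i$, post the price $X_i-\beta^{-1/2}$ and reject all other menus. As $\beta\to\infty$, types in menu $i$ accept with probability tending to 1, and their rewards tend to $R_v$. The horizon is finite, so $\mathrm{DYN}\ge\mathrm{DYN}^\circ-\eta$ for large $\beta$.

Conversely, fix announced prices $x_t$ and a matching strategy. At most one $i$ satisfies $|x_t-X_i|\le R$. Declare that menu open at step $t$, or an arbitrary menu if there is none.

For a type $v$ in menu $i$, put $d:=x_t-X_i$, so that its reward is $R_v+d$. If menu $i$ is closed, then either $d<-R$ and the reward is negative, or $d>R$ and the reward is at most $2d$. In every case, the reward is at most
$$R_v\mathbf 1[\text{menu } i\text{ is open}]+2d^+ .$$
Since $2de^{-\beta d}\le1/\beta$, the second term contributes at most $n/\beta$ in expectation.

A strategy for the selection instance can collect the first term. It simulates the acceptance coins and the participants of closed menus, and only pretends to match the latter. Thus $\mathrm{OPT}\le\mathrm{OPT}^\circ+n/\beta$. □

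### 6.3 Proof of Lemma 3

Give every request a duration, whether or not it is matched. Let $Z$ count the earlier requests whose durations cover the current step. At most $Z$ resources are busy. Since $Z$ is a sum of independent indicators, $\operatorname{Var}Z\le\mathbb EZ\le M-M^{2/3}$. Chebyshev's inequality gives $\Pr[Z\ge M]\le M/M^{4/3}$. □

### 6.4 Proof of Lemma 4

Let $W_t$ be the optimal reward from step $t$ onward when the resource is free, with $W_t=0$ for $t>n$. Put
$$g_t:=W_t-W_{t+1},\qquad h_c(t):=g_{t+1}+\dots+g_{t+c}.$$
Admitting type $c$ at step $t$ earns $c$ and gives up $W_{t+1}-W_{t+c+1}=h_c(t)$. The Bellman equation is therefore
$$g_t=\theta_tG_t,\qquad G_t:=\frac LH\sum_{c=A}^B\frac{(c-h_c(t))^+}{c^2}.$$
In particular, $0\le g_t\le G_t$. Let $S:=\sum_{t=1}^ng_tG_t=\sum_t\theta_tG_t^2$. By the Cauchy–Schwarz inequality,
$$W_1=\sum_t\theta_tG_t\le\sqrt{\Theta S}.\tag{2}$$

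To bound $S$, define $\phi(y):=\int_0^y(1-y')^+\,dy'$ for $y\ge0$. This function is concave and takes values in $[0,1/2]$. Its derivative is 1-Lipschitz and satisfies $y\phi'(y)\le1/4$. Let $\Phi(c,t):=\phi(h_c(t)/c)$.

Since $h_c(t)+g_t=h_{c+1}(t-1)$, the Lipschitz property gives
$$\frac{g_t(c-h_c(t))^+}{c^2}=\frac{g_t}{c}\,\phi'\Big(\frac{h_c(t)}c\Big)\le\phi\Big(\frac{h_{c+1}(t-1)}c\Big)-\Phi(c,t)+\frac{g_t^2}{2c^2}.$$
For $y:=h_{c+1}(t-1)/(c+1)$, concavity gives $\phi(y+y/c)\le\phi(y)+1/(4c)$. Combining the two bounds,
$$\frac{g_t(c-h_c(t))^+}{c^2}\le\Phi(c+1,t-1)-\Phi(c,t)+\frac1{4c}+\frac{g_t^2}{2c^2}.\tag{3}$$

Sum (3) over $1\le t\le n$ and $A\le c\le B$. The left side sums to $HS/L$. The right side has three parts.

- The $\Phi$ terms telescope along each diagonal on which $c+t$ is constant. There are at most $n+B\le2n$ diagonals, and each contributes at most $1/2$.
- The terms $1/(4c)$ sum to $nH/4$.
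- The last terms sum to at most $\sum_tg_t^2/A\le S/L$.

Thus $(H-1)S/L\le n(H+4)/4$, that is, $S\le\kappa^2Ln/4$. Substituting into (2) proves the lemma. □

### 6.5 Proof of Theorem 5

Take $m$ resources. Give each its own harmonic menu, whose types are adjacent only to that resource, with
$$L=m-m^{2/3},\qquad A=m^2,\qquad B=m^3,\qquad n=B+1.$$
Then $H\ge\ln m$. The total appearance probability is at most $2mL/(HA)\le2/H$, which is at most 1 for large $m$.

A dynamic platform opens the menu of a free resource whenever one exists, and matches any request. Each such step earns $L$ in expectation. The menus have identical laws, so the requests are i.i.d. whichever menus are opened. The sum in Lemma 3 equals $\sum_c c\cdot L/(Hc^2)=L$. Hence
$$\mathrm{DYN}^\circ\ge nL(1-m^{-1/3}).$$

Now fix the open menus in advance, and let menu $i$ be open at $\Theta_i$ steps, so that $\sum_i\Theta_i=n$. Past observations at other resources are independent of the future requests for resource $i$. Thus Lemma 4 applies to each resource, and
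$$\mathrm{OPT}^\circ\le\frac\kappa2\sum_i\sqrt{Ln\Theta_i}\le\frac\kappa2\,n\sqrt{Lm}.$$
The ratio is at most $\frac\kappa2(1-m^{-1/3})^{-3/2}=\frac12+O(1/\log m)$. Apply Lemma 2 with $\eta=1$. □

### 6.6 Proof of Theorem 6

Use the harmonic menu with $L=A=2$, and let $n=B+1$. Take $B$ large, so that $H\ge4$ and $\kappa$ is close to 1. The total probability $r$ of the menu is then at most $1/2$. Since $\sqrt{2n\Theta}\le\Theta+n/2$, we have
$$\kappa\sqrt{2n\Theta}+n-\Theta\le\tfrac32\kappa n\qquad(0\le\Theta\le n).\tag{4}$$

**(a)** The scarce resource serves the harmonic menu. The ample resource serves a second menu, whose only type appears with probability $1/2$ and pays 1. If the first menu is open at $\Theta$ steps, Lemma 4 bounds the reward by half of the left side of (4). Thus $\mathrm{OPT}^\circ\le\frac34\kappa n$.

A dynamic platform opens the first menu exactly when the scarce resource is free, and matches every request. Let $F$ be the expected number of steps at which that resource is free. Each such step causes at most $L=2$ later busy steps in expectation. Hence $n-F\le2F$, so $F\ge n/3$ and
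$$\mathrm{DYN}^\circ\ge2F+(n-F)/2\ge n.$$
Apply Lemma 2.

**(b)** The single type appears with probability $r$. Its edge to the ample resource has weight $-C$, where $C\ge1$ is large. Its edge to the scarce resource has weight 3 and duration $c+1$, where $c\in\{2,\dots,B\}$ is drawn with probability $2/(rHc^2)$. Thus $\mathbb Ec=2/r$.

A dynamic platform posts price 1 when the scarce resource is free, which earns $4r$ per step. Otherwise it posts a very large price $x$ and uses the ample resource, which earns $r(1-C/x)$. As in (a), $F\ge n/3$. Letting $x\to\infty$ gives $\mathrm{DYN}\ge r(4F+n-F)\ge2rn$.

Now fix announced prices. Put $\theta_t:=s(x_t)$ if $x_t\le C$, and $\theta_t:=0$ otherwise. A step with $x_t>C$ earns at most $r(1+3/C)$ in expectation. At a step with $x_t\le C$, the ample resource gives no positive reward, and a scarce match pays at most $4+(1/\theta_t-1)$. The term in parentheses contributes at most $r(1-\theta_t)$ in expectation.

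Let $Y$ count the scarce matches at steps with $x_t\le C$. The total reward is then at most
$$4\,\mathbb EY+r(n-\Theta)+3rn/C .$$
Each duration is independent of the decision to make that match. Hence the values $c$ of these $Y$ matches have expected sum $(2/r)\mathbb EY$. A strategy in Lemma 4 can collect this sum by ignoring $c$ when it decides and by pretending to make the other matches. Therefore $4\,\mathbb EY\le r\kappa\sqrt{2n\Theta}$. By (4),
$$\mathrm{OPT}/\mathrm{DYN}\le\tfrac34\kappa+\tfrac3{2C}.\qquad\square$$

### 6.7 Proof of Lemma 7

For a function $f$ on $\{0,\dots,b\}$, let $\nabla f(k):=f(k+1)-f(k)$ for $k<b$, and let $\nabla f(b):=0$. The generator of $N=N^\lambda$ is
$$\mathcal G_sf(k)=\lambda(s)\nabla f(k)+k\big(f(k-1)-f(k)\big).$$
Expanding both sides gives
$$\nabla\mathcal G_sf(k)=(\mathcal G_s-1)\nabla f(k)\qquad(k<b).\tag{5}$$

Let $P_{s,s'}$ be the transition operator, and let $\mathbb E_{s,k}$ denote expectation given $N(s)=k$. By (5), $\nabla P_{s,s'}f$ solves the backward equation with generator $\mathcal G_s-1$ on $\{k<b\}$, and it vanishes at $b$. The Feynman–Kac formula gives
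$$\nabla P_{s,s'}f(k)=e^{s-s'}\,\mathbb E_{s,k}\big[\nabla f(N(s'));\ N<b\text{ on }[s,s']\big].\tag{6}$$

Let $\iota(k):=k$, $u_s:=\nabla P_{s,t}\iota$ and $\chi(s):=\mathbf 1[N<b\text{ on }[s,t]]$. By (6), $u_s(k)=e^{s-t}\,\mathbb E_{s,k}\chi(s)$.

Applying (5) again shows that $\nabla u_s$ solves the backward equation with generator $\mathcal G_s-2$ on $\{k\le b-2\}$. It vanishes there at $s=t$, and its boundary value is $\nabla u_s(b-1)=-u_s(b-1)$. Let $\sigma(s)$ be the first time from $s$ onward at which $N\ge b-1$, and put $\psi(s):=e^{-\sigma(s)}\mathbf 1[\sigma(s)\le t]$. For $k<b$, the Feynman–Kac formula and the strong Markov property give
$$\nabla u_s(k)=-\mathbb E_{s,k}\big[e^{-2(\sigma(s)-s)}u_{\sigma(s)}(b-1);\ \sigma(s)\le t\big]=-e^{2s-t}\,\mathbb E_{s,k}[\chi(s)\psi(s)].\tag{7}$$

Consider a segment of non-negative rate functions through $\lambda$ with direction $\zeta$. By Duhamel's formula, the second derivative of $\mathbb EN(t)$ along it is
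$$2\iint_{0<s<s'<t}\zeta(s)\zeta(s')\,\big(P_{0,s}\nabla P_{s,s'}u_{s'}\big)(0)\,ds\,ds'.$$
By (6) and (7), the last factor equals $-e^{s+s'-t}\,\mathbb E[\chi(s)\psi(s')]$.

For $s<s'$, every path satisfies $\chi(s)=\chi(s)\chi(s')$ and $\psi(s')=\min\{\psi(s),\psi(s')\}$. The second derivative therefore equals
$$-e^{-t}\,\mathbb E\int_0^\infty\Big(\int_0^t\zeta(s)\,e^s\,\chi(s)\,\mathbf 1[\psi(s)>y]\,ds\Big)^2dy\ \le\ 0.\qquad\square$$

### 6.8 Proof of Lemma 8

Fix a pool. At the end of each step, each busy resource returns independently with probability $h$. Compare any strategy with the greedy strategy, which admits whenever it can. Use the same requests and the same $b$ return coins per step, where a pool with $k$ busy resources uses the first $k$ coins. By induction, greedy always has at least as many busy resources.

The number of matches equals the number of returns plus the final number of busy resources. Its expectation is therefore at most $h\sum_t\mathbb E\hat N_{it}+b$, where $\hat N_{it}$ is greedy's busy count after the decision at step $t$.

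Let $\lambda_i$ equal $\lambda_{it}$ on $[(t-1)h,th)$. One step of greedy and an interval of length $h$ of $N^{\lambda_i}$ have transition laws within $O(h^2)$ in total variation, uniformly for $\lambda_{it}\le mb$. Over $\tau/h$ steps, the accumulated error is $O(h)$. Thus the expected number of matches in pool $i$ is at most
$$\int_0^\tau\mathbb EN^{\lambda_i}(s)\,ds+b+O(h).$$

Put $\bar\lambda:=\frac1m\sum_i\lambda_i$, so that $\bar\lambda\le b$. Lemma 7 gives $\sum_i\mathbb EN^{\lambda_i}(s)\le m\,\mathbb EN^{\bar\lambda}(s)$. By monotone coupling, $N^{\bar\lambda}$ is dominated by the stationary chain with constant rate $b$. That chain has the law of $Q$ given $Q\le b$, whose mean is $b\alpha_b$. Summing over the pools proves the lemma. □

### 6.9 Proof of Theorem 9

Use the pools, horizon and durations of Lemma 8. Put $M:=mb$ and $L:=M-M^{2/3}$. Choose $m$ and $\tau$ large. Then choose $h$ small, with $1/h$ an integer and $mLh\le\min\{\delta,1\}$.

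**(a)** Each pool has its own menu, whose only type appears with probability $Lh$ and pays 1. A dynamic platform opens the menu of a pool with a free resource. The sum in Lemma 3 is $Lh\sum_{j\ge1}(1-h)^j\le L$, so
$$\mathrm{DYN}^\circ\ge\tau M(1-M^{-1/3})^2.\tag{8}$$
Lemma 8 gives $\mathrm{OPT}^\circ\le M(\tau\alpha_b+1)+O(h)$. The ratio of these bounds tends to $\alpha_b$. Apply Lemma 2.

**(b)** A single type appears with probability $Lh$, has demand $s(x)=1/(1+e^{\beta x})$, and is adjacent to all resources with weight 1. Announce the constant price $-\beta^{-1/2}$ and match to any free resource. As $\beta\to\infty$, this earns at least the right side of (8), up to $o(1)$.

For a pre-routed solution, condition on its prices $x_t$ and routes $i_t$. Lemma 8 applies with $\lambda_{it}=L\,s(x_t)\,\mathbf 1[i_t=i]$. Each match pays at most $1+x_t^+$, and $s(x)x^+\le1/\beta$. Hence the solution earns at most $M(\tau\alpha_b+1)+O(h)+n/\beta$. Take $\beta$ large. □

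### 6.10 Proof of Proposition 10

There are two steps and two resources $u_0,u_1$, and all durations equal 2. Let $C$ be large, and put $\Delta:=\ln4$ and $\omega:=\frac12e^{-C-1}$.

- At step 1, type $v_1$ appears with probability $1/2$. It has demand $1/(1+e^{\beta x})$ and is adjacent only to $u_1$, with weight $4\omega$.
- At step 2, type $v_2$ appears with probability $1/2$. It has demand $1/(1+e^x)$, weight $-C$ at $u_0$, and weight $\Delta-C$ at $u_1$.

The remaining probability is filled as in Section 3.1. We measure rewards in units of $\omega$, and let first $\beta\to\infty$ and then $C\to\infty$.

Write the price at step 2 as $C+1-d$. Then $v_2$ appears and accepts with probability at most $\omega e^d$, and this bound is asymptotically exact for fixed $d$. The expected rewards from $u_0$ and $u_1$ are accordingly bounded by, and tend to,
$$f_0(d):=e^d(1-d)^+,\qquad f_1(d):=e^d(1+\Delta-d)^+ .$$
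Since $\max_de^d(1+y-d)=e^y$, their maxima are 1 and 4.

A dynamic platform matches $v_1$ whenever it appears and then prices for the best remaining resource. In the limit, it earns $\frac12(4+1)+\frac12\cdot4=\frac92$.

With announced prices, $d$ is fixed. Since $f_1\le4$, matching $v_1$ whenever possible maximizes the bound on the reward, which is
$$2+\tfrac12\big(f_0(d)+f_1(d)\big)+o(1).$$
For $d\ge1$, we have $f_0+f_1=f_1\le4$. For $d\le1$, we have $f_0+f_1=2e^d(1+\Delta/2-d)\le2e^{\Delta/2}=4$. Thus $\mathrm{OPT}\le4+o(1)$, and the ratio is at most $8/9+o(1)$. □

## References

[Alaei *et al.*, 2012] Saeed Alaei, MohammadTaghi Hajiaghayi, and Vahid Liaghat. Online prophet-inequality matching with applications to ad allocation. In *EC*, pages 18–35, 2012.

[Aminian *et al.*, 2026] Mohammad Reza Aminian, Rad Niazadeh, and Pranav Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. *arXiv:2603.21532*, 2026.

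[Besbes *et al.*, 2022] Omar Besbes, Adam N. Elmachtoub, and Yunjie Sun. Static pricing: Universal guarantees for reusable resources. *Operations Research*, 70(2), 2022.

[Dickerson *et al.*, 2018] John Dickerson, Karthik Sankararaman, Aravind Srinivasan, and Pan Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. In *AAAI*, pages 1007–1014, 2018.

[Elmachtoub and Shi, 2023] Adam N. Elmachtoub and Jiaqi Shi. The power of static pricing for reusable resources. *arXiv:2302.11723*, 2023.

[Harel, 1990] Arie Harel. Convexity properties of the Erlang loss formula. *Operations Research*, 38(3), 1990.

[Heyman, 1982] Daniel P. Heyman. On Ross's conjectures about queues with non-stationary Poisson arrivals. *Journal of Applied Probability*, 19, 1982.

[Hikima *et al.*, 2022] Yuya Hikima, Yasunori Akagi, Naoki Marumo, and Hideaki Kim. Online matching with controllable rewards and arrival probabilities. In *IJCAI*, pages 1825–1833, 2022.

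[Hikima *et al.*, 2023] Yuya Hikima, Yasunori Akagi, Hideaki Kim, and Taichi Asami. An improved approximation algorithm for wage determination and online task allocation in crowd-sourcing. In *AAAI*, 2023.

[Ma *et al.*, 2021] Will Ma, David Simchi-Levi, and Jinglong Zhao. Dynamic pricing (and assortment) under a static calendar. *Management Science*, 67(4), 2021.

[Papadimitriou *et al.*, 2021] Christos Papadimitriou, Tristan Pollner, Amin Saberi, and David Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*, 2021.

[Ross, 1978] Sheldon M. Ross. Average delay in queues with non-stationary Poisson arrivals. *Journal of Applied Probability*, 15, 1978.

[Rusmevichientong *et al.*, 2020] Paat Rusmevichientong, Mika Sumida, and Huseyin Topaloglu. Dynamic assortment optimization for reusable products with random usage durations. *Management Science*, 66(7), 2020.

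[Svoronos and Green, 1988] Antony Svoronos and Linda Green. A convexity result for single-server exponential loss systems with non-stationary arrivals. *Journal of Applied Probability*, 25, 1988.
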